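# Universality of Bingo Cards for Positive Matrices via Chord Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which zero patterns of the canonical parameters of a positive matrix force its rank to drop. The *bingo rule* gives a sufficient condition, namely a whole row or column of zero interactions. We replace it with an exact formula, the *chord rule*, and use this formula to show that zero patterns are *universal*. Every matrix of integer affine forms is encoded, with the same corank, by a pattern of polynomial size with at most two non-zero interactions per row and column. Hence deciding whether a pattern forces singularity is equivalent to symbolic determinant identity testing. Deciding whether it allows singularity with positive interactions is complete for the existential theory of the reals. We also construct patterns that lose a constant fraction of their rank, although no partition into rank-1 submatrices explains any loss.

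## 1 Introduction

*Setting parameters to zero* is a convenient way to reduce rank. In the log-linear model of Sugiyama et al. (2017), a positive matrix is described by canonical parameters $\theta_{ij}$. Any zero pattern of these parameters defines a model that can be fitted by convex optimization (Sugiyama et al., 2018). Ghalamkari and Sugiyama (2020) observed that a row or column of zero interactions, a *bingo*, makes two rows or columns of the matrix proportional. They built a fast rank reduction method on this rule and later extended it to tensors (Ghalamkari and Sugiyama, 2021).

General zero patterns have also been studied. Carlini and Rapallo (2008) found sufficient statistics and Markov bases for these models, and Herzog and Hibi (2010) studied the corresponding ideals. For a different parametrization, Johndrow et al. (2014) bounded the non-negative rank of a sparse log-linear model by partitioning the table into rank-1 pieces.

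However, these works do not say *which patterns other than bingos reduce the rank*. One might expect a simple answer, because the analogous questions for patterns of the entries have one. The largest rank with a given zero pattern is a matching number (Edmonds, 1967). Whether a sign pattern allows a singular matrix can be decided in polynomial time (Robertson et al., 1999; McCuaig, 2004), although its minimum rank is hard to compute (Bhangale and Kopparty, 2015).

We show that patterns of $\theta$ behave instead like general symbolic matrices, whose rank problems were studied by Buss et al. (1999). This happens even though a pattern contains no coefficients and all its parameters vary independently. We make three contributions:

- We give an exact formula for the rank of a positive matrix in terms of the segments joining its non-zero interactions (Theorem 1).
- We encode every symbolic matrix in a pattern with two non-zero interactions per row and column (Theorem 2). This settles the complexity of both singularity questions (Theorem 4). With one per row, the rank is found by counting.
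- We prove, without any complexity assumption, that partitions into rank-1 submatrices cannot give a complete rule (Theorem 3).

## 2 The Rank Computation Algorithm

We first describe the chord rule as a procedure and defer its proof to Section 3. Throughout, $\mathbf A$ is an $n\times m$ matrix with non-zero entries, and rows are numbered from top to bottom.

### 2.1 Marks and Chords

For $i,j\ge2$, the *local odds ratio* is
$$t_{ij}=A_{ij}\,A_{i-1,j}^{-1}\,A_{i-1,j-1}\,A_{i,j-1}^{-1}.\tag{1}$$
We keep track of the order of factors because Section 4 uses a matrix of quaternions. Over a division ring, rank means the dimension of the right span of the columns.

A cell $s=(i,j)$ with $t_s\ne1$ is a *mark*, and the set $S$ of marks is the *card* of $\mathbf A$. A *horizontal chord* is a segment joining two consecutive marks of a row. A *vertical chord* joins two consecutive marks of a column. If $S$ meets $a$ rows and $b$ columns, there are $h=|S|-a$ horizontal and $v=|S|-b$ vertical chords.

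### 2.2 The Chord Matrix

**STEP1** Attach an unknown $y_H$ to each horizontal chord $H$. Put $Y_{ij}=y_H$ if $H$ joins $(i,l)$ to $(i,l')$ and $l\le j<l'$. Put $Y_{ij}=0$ if there is no such chord.

**STEP2** For each mark $s=(i,j)$, define the linear form
$$g_s=A_{i,j-1}^{-1}(t_s-1)^{-1}(Y_{ij}-Y_{i,j-1}).\tag{2}$$

**STEP3** For each vertical chord $V$ from $s=(i,j)$ down to $s'=(i',j)$, define
$$(\mathbf My)_V=g_{s'}-g_s+\sum_{k=i}^{i'-1}A_{k,j-1}^{-1}Y_{k,j-1}.\tag{3}$$
This gives the $v\times h$ *chord matrix* $\mathbf M$. Output $1+a+b-|S|+\operatorname{rank}\mathbf M$.

## 3 Theoretical Analysis of Bingo Cards

### 3.1 Reminder on the Log-Linear Model

The canonical parameters of a positive matrix are defined by $\log A_{ij}=\sum_{k\le i,\,l\le j}\theta_{kl}$. We omit normalization, which does not affect rank. For $i,j\ge 2$ we have $t_{ij}=\exp\theta_{ij}$, so the marks are the non-zero interactions.

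**Definition 1 (Bingo card).** A *card* of size $n\times m$ is any set $S\subseteq\{2,\dots,n\}\times\{2,\dots,m\}$. The model $\mathcal P_S$ consists of the positive matrices whose marks all lie in $S$. Its subset $\mathcal P_S^+$ is given by $\theta_s>0$ for all $s\in S$. We write $\rho(S)$ for the largest rank in $\mathcal P_S$.

After rescaling rows and columns, a matrix in $\mathcal P_S$ has the form
$$A_{ij}=\prod_{(k,l)\in S,\ k\le i,\ l\le j}t_{kl},\tag{4}$$
where the $t_s$ are arbitrary positive numbers. Its minors are polynomials in the $t_s$, so the rank $\rho(S)$ is attained in $\mathcal P_S^+$.

### 3.2 Chord Rule

**Theorem 1 (Chord rule).** *For every matrix $\mathbf A$ with non-zero entries in a division ring,*
$$\operatorname{rank}\mathbf A=1+a+b-|S|+\operatorname{rank}\mathbf M .$$

*Proof.* For a vector $x$ of length $m$, put
$$G_{ij}=A_{ij}^{-1}\sum_{l\le j}A_{il}x_l .$$
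For $i\ge2$, define an array $Y$ by
$$G_{ij}=G_{i-1,j}-A_{ij}^{-1}Y_{ij}.\tag{5}$$
For $j\ge2$ we have $G_{ij}=x_j+A_{ij}^{-1}A_{i,j-1}G_{i,j-1}$. Using this identity in rows $i-1$ and $i$ gives
$$Y_{ij}=t_{ij}A_{i,j-1}G_{i-1,j-1}-A_{i,j-1}G_{i,j-1}.$$
Since also $G_{i1}=x_1$ for all $i$, we obtain
$$Y_{i1}=0,\qquad Y_{ij}-Y_{i,j-1}=(t_{ij}-1)A_{i,j-1}G_{i-1,j-1}.\tag{6}$$

A solution $(G,Y)$ of (5) and (6) is determined, row by row, by the first row of $G$. The map from $x$ to this first row is triangular and invertible. Hence vectors $x$ correspond bijectively to solutions. Moreover, $\mathbf Ax=0$ means that the last column of $G$ vanishes. Equivalently, $G_{1m}=0$ and $Y_{im}=0$ for all $i\ge2$.

We count the solutions with these boundary conditions. Equation (6) at the unmarked cells, together with $Y_{i1}=Y_{im}=0$, says exactly that $Y$ comes from a vector $y$ as in STEP1. Given $y$, equation (5) determines each column of $G$ up to an additive constant, and the last column is zero. The remaining equations are those of (6) at the marks:
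$$G_{i-1,j-1}=g_s\qquad\text{for } s=(i,j)\in S.$$

If a column $j\ge2$ has no mark, the constant of column $j-1$ of $G$ is free. There are $m-1-b$ such columns. Otherwise the top mark fixes the constant. By (5), the equations at two consecutive marks are compatible precisely when (3) vanishes for the chord between them. Therefore
$$m-\operatorname{rank}\mathbf A=(m-1-b)+(h-\operatorname{rank}\mathbf M),$$
and $h=|S|-a$ gives the claim. ∎

The trivial bound $\operatorname{rank}\mathbf M\le\min\{h,v\}$ gives $\operatorname{rank}\mathbf A\le1+\min\{a,b\}$, which is exactly the bingo rule. The zero pattern of $\mathbf M$ gives more.

**Proposition 1.** *Let $\mathbf A$ be positive. Join a horizontal and a vertical chord in a bipartite graph if they meet as closed segments, and let $\nu$ be the size of a largest matching. Then $\operatorname{rank}\mathbf A\le1+a+b-|S|+\nu$, with equality if the graph is a forest.*

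*Proof.* By (3), $M_{VH}=0$ if the chords are disjoint. If they meet at $(k,j)$, then $A_{k,j-1}M_{VH}$ is $1$ at an interior crossing. At a common end it is $\pm1/(t_{kj}-1)$ or $t_{kj}/(t_{kj}-1)$. Thus the graph is the support of $\mathbf M$, and $\operatorname{rank}\mathbf M\le\nu$. For a forest, each minor has at most one non-zero term, so equality holds. ∎

In particular, if every row has at most one mark, the rank is $1+b$. We now show that two marks per row and column already give every possible behavior.

### 3.3 Cards and Programs

We read a card from left to right as a program that builds a linear system.

**Definition 2 (Program).** A *program* acts on a list of linear forms that is empty at the start and at the end. The list forms one *block*, except between a cut and the next join, when it forms two non-empty blocks. The instructions are:

- *push:* append a new unknown at either end of a block;
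- *pop:* remove the entry at either end of a block;
- *test:* impose the equation that the entries of a non-empty block sum to zero;
- *cut:* divide an undivided list into a first and a second block;
- *join:* multiply the second block on the left by a parameter and reunite the blocks.

Each join has its own parameter. Once these are fixed, the tests form a homogeneous linear system in the pushed unknowns.

**Proposition 2.** *From a program with $h$ pushes, $v$ tests and $f$ cuts, one can construct in polynomial time a card $S$ of size*
$$(1+h+2v+f)\times(1+2h+v+f)$$
*with at most two marks in each row and column and with the following properties.*

1. *For every $\mathbf A$ with card $S$ over a division ring, $\ker\mathbf A$ is isomorphic to the solution space of the program, for parameters determined by $\mathbf A$.*
2. *For real $\mathbf A$, the parameter of a join is $\prod_{s\in\Gamma}t_s$, where $\Gamma$ is a non-empty set of marks depending only on the join. These sets are disjoint, and $\Gamma$ is a single mark if the join immediately follows its cut.*

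*Proof.* Give each instruction other than a join its own column, in order of execution. Draw each entry as a horizontal *wire* from its push to its pop, with the list running from bottom to top. Create rows as needed by inserting them among the existing rows:

- A push creates a row directly next to the appropriate outermost wire of its block, or anywhere if the list is empty. The push and the matching pop each put a mark in this row.
- A test creates one row directly above its block and one directly below it, and marks both.
- A cut creates a row between the two blocks and marks it.

Finally add an unmarked first row and first column. The size is as stated. The horizontal chords are the wires, and the vertical chords are the tests. Since $b=m-1$, Theorem 1 gives $\dim\ker\mathbf A=\dim\ker\mathbf M$.

For a wire $H$ in row $i$, call $A_{ij}^{-1}y_H$ its *value* after column $j$. The ends of a test are alone in their rows, so their forms (2) vanish. Hence, for a test in column $j$, equation $(\mathbf My)_V=0$ says that the values of its block after column $j-1$ sum to zero.

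We show by induction that the values in block $k$ equal $\lambda_k$ times the entries of the program, for some $\lambda_k\ne0$. For an empty list we take $\lambda_1=1$. Passing through column $j$ multiplies the value in row $i$ on the left by
$$C_{ij}=A_{ij}^{-1}A_{i,j-1}.$$
By (1), $t_{ij}=A_{ij}C_{i-1,j}C_{ij}^{-1}A_{ij}^{-1}$. Thus $C_{i-1,j}=C_{ij}$ if and only if $(i,j)$ is unmarked.

No mark separates two wires of the same block that pass through its column. All these wires are therefore multiplied by the same factor, which we absorb into $\lambda_k$. For a wire pushed in column $j$, we identify the new unknown with $\lambda_k^{-1}A_{ij}^{-1}y_H$, an invertible change of variable. At a cut, both blocks enter its column with the same scalar. At a join, we take the parameter $\lambda_1^{-1}\lambda_2$ and continue with $\lambda_1$. This completes the induction, so $\mathbf My=0$ is the system of the program.

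In the real case $C_{i-1,j}=t_{ij}C_{ij}$. Hence $\lambda_2/\lambda_1$ gains the factor $t_s$ for each mark $s$ lying between the passing wires of the two blocks. These marks form $\Gamma$, and the mark of the cut is one of them. ∎

### 3.4 Rank Reduction and Symbolic Matrices

A program can reach the middle of its list by cutting it, but the subsequent join introduces an uncontrolled factor. The main step is to cancel such factors by a commutator.

We regard entries as linear functions on the solution space of the equations imposed so far. The *balance* of an operation is its number of new unknowns minus its number of new equations. A subprogram *simulates* an operation if it has the same balance and produces the same list on an isomorphic solution space. We write $\Sigma X$ for the sum of a list $X$ and $\bar X$ for its reversal.

To *close* a block, push and then test. This appends minus the sum of the block. A block with sum zero is *rotated* by popping at one end and closing at the other. Both operations have balance zero.

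Now let $X$ be a contiguous, possibly empty, part of an undivided list $(U,X,W)$. Close the list with an entry $e$, rotate it to $(W,e,U,X)$, and pop $X$. The sum is now $-\Sigma X$. Make the sum zero in one of the following ways, then rotate back and pop $e$:

- *merge:* close, which replaces $X$ by $\Sigma X$;
- *cap:* test, which imposes $\Sigma X=0$ and deletes $X$;
- *cup:* for empty $X$, push and close, which inserts a pair $(z,-z)$ with $z$ a new unknown.

These three operations use no cuts and work over any division ring.

**Proposition 3.** *Suppose that all join parameters are real and greater than $1$. On an undivided list $(U,X)$ with $X$ non-empty, each of the following operations is simulated by a subprogram of length polynomial in the length of the list:*

1. *insert a new unknown between $U$ and $X$;*
2. *impose $\Sigma X=0$ and leave the list unchanged.*

*Proof.* Let $X$ have length $k$. Below, $P$ and $Q$ are lists of $k$ new unknowns each. For the first operation we proceed in five stages.

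(i) Use $k+1$ nested cups to obtain
$$(U,\,-z,\,-\bar P,\,P,\,z,\,X).$$

(ii) Cut before $P$, push an unknown $w$ at the end of the first block, and join with parameter $\alpha$:
$$(U,\,-z,\,-\bar P,\,w,\,\alpha P,\,\alpha z,\,\alpha X).$$

(iii) Use $k$ nested cups to obtain
$$(U,\,-z,\,-\bar P,\,w,\,\alpha P,\,\alpha z,\,Q,\,-\bar Q,\,\alpha X).$$

(iv) Cut before $-\bar Q$. Close the second block at its beginning, which adds the entry $\sigma=\Sigma Q-\alpha\Sigma X$. Close the first block at its end, and rotate it until $w$ is last. Join with parameter $\beta$. The whole list has sum zero, so we can rotate back and pop the closing entry of the first block:
$$(U,\,-z,\,-\bar P,\,w,\,\beta\sigma,\,-\beta\bar Q,\,\beta\alpha X,\,\alpha P,\,\alpha z,\,Q).$$

(v) Cap the pair $(w,\beta\sigma)$. Remove $(-\bar P,-\beta\bar Q)$ by capping $k$ pairs from the middle outwards, and remove $(\beta\alpha X,\alpha P)$ in the same way. These caps impose
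$$w=-\beta\sigma,\qquad \bar P=-\beta Q,\qquad \alpha\bar P=-\beta\alpha X.$$
The $2k+1$ equations determine the $2k+1$ unknowns in $P$, $Q$ and $w$ uniquely and impose nothing else. Merging $(-z,\alpha z)$ leaves
$$\bigl(U,\ (\alpha-1)z,\ \beta^{-1}\alpha^{-1}\beta\alpha X\bigr).\tag{7}$$
Real numbers commute, so the last part is $X$. Since $\alpha\ne1$, the middle entry is a free new unknown.

For the second operation, repeat the construction without $z$ and $w$. In (iv), test the second block instead of closing it, and rotate the first block until it ends with $-\bar P$. There are now $2k$ unknowns and $2k+1$ equations. The caps again determine $P$ and give $Q=X$. The test reads $\Sigma Q=\alpha\Sigma X$, which is therefore equivalent to $\Sigma X=0$. ∎

**Theorem 2 (Universality).** *Let $\mathbf B(x)=\mathbf B_0+x_1\mathbf B_1+\dots+x_d\mathbf B_d$, where the $\mathbf B_k$ are $N\times N'$ integer matrices given in binary. One can construct in polynomial time an integer $c$, a card $S$ of size $(c+N)\times(c+N')$ with at most two marks in each row and column, and distinct marks $s_1,\dots,s_d$, such that*
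$$\operatorname{rank}\mathbf A=c+\operatorname{rank}\mathbf B(t_{s_1},\dots,t_{s_d})\qquad\text{for every }\mathbf A\in\mathcal P_S^+ .$$

*Proof.* We write a program and apply Proposition 2. For $\mathbf A\in\mathcal P_S^+$ every join parameter exceeds $1$, so Proposition 3 is available. It gives three further operations, each of balance zero.

- *Delete an entry $u$.* Insert an unknown next to $u$ and cap the pair.
- *Move an entry $u$.* Close the list, delete $u$, insert an unknown $z$ at the destination, and test. This forces $z=u$. Then pop the closing entry.
- *Append $-u$.* Move $u$ to the end, push $z$, and impose $u+z=0$ on the last two entries. Applying this again to the new entry appends a copy of $u$.

Together with merging, these operations permute the list arbitrarily and append any integer linear combination of its entries. Repeated doubling keeps the number of steps polynomial in the bit length of the coefficients.

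The program first pushes unknowns $\xi=(\xi_1,\dots,\xi_{N'})$ and appends the entries of $\mathbf B_0\xi$. For each $k=1,\dots,d$, it appends the entries of $\mathbf B_k\xi$, cuts before them, and joins at once. This multiplies them by $t_{s_k}$, where $s_k$ is the mark of that cut. For each of the $N$ rows, it then moves the $d+1$ corresponding entries together and caps them. Finally it pops $\xi$.

The solution space is isomorphic to $\ker\mathbf B(t_{s_1},\dots,t_{s_d})$, and the total balance is $h-v=N'-N$. By Proposition 2, the card has size $(c+N)\times(c+N')$ for some $c$, and the two kernels have equal dimension. The formula follows by rank–nullity. ∎

Two ingredients have older relatives. Matrices like (4), with entries $t^{\text{winding number}}$, compute the Alexander polynomial of a knot from a grid diagram (Manolescu et al., 2009). The route taken by $X$ in Proposition 3 is modeled on the classical Pochhammer contour, and commutators were used for computation by Barrington (1989). Our proofs use no results from these sources.

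## 4 Examples

**A card without a bingo.** Let $n=m=7$ and let $S$ consist of the cells with $i,j\ge2$ and $|i-j|=2$. Then $a=b=6$ and $|S|=8$. There are horizontal chords in rows 4 and 5 and vertical chords in columns 4 and 5, and all four pairs cross. The entries of $\mathbf M$ are the reciprocals of $A_{43},A_{44},A_{53},A_{54}$. Since $t_{54}=1$, this matrix has rank 1. Theorem 1 gives rank $1+6+6-8+1=6$ for every matrix with this card.

**Cards that no partition explains.** Call $I\times J$ a *tile* of $S$ if every matrix in $\mathcal P_S$ has rank 1 on it. The sets $I$ and $J$ need not be intervals. A partition of all cells into $r$ tiles proves $\rho(S)\le r$, and the bingo rule is a bound of this kind. Such bounds can miss a rank loss of linear size.

**Theorem 3.** *For every $k\ge1$ there is an $n\times n$ card $S$, with $n=O(k)$ and at most two marks in each row and column, such that $\rho(S)=n-k$ but every partition into tiles has at least $n$ parts.*

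*Proof.* Start from the empty list and create $(-x,x)$ by a cup. Run stages (i)–(v) with $U=(-x)$ and $X=(x)$. Cap the middle entry of (7), and then cap the remaining pair. The derivation of (7) did not use commutativity. Over any division ring, this program therefore has balance zero and is equivalent to
$$(\alpha-1)z=0,\qquad(\beta\alpha-\alpha\beta)x=0.\tag{8}$$
Let $S$ be the card of $k$ consecutive copies of the program. It is square, of order $n=O(k)$. For $\mathbf A\in\mathcal P_S^+$, each copy of (8) has a one-dimensional solution space. Hence $\rho(S)=n-k$.

Next we construct a nonsingular quaternion matrix $\mathbf A'$ with card $S$. Attach a quaternion $\tau_s\notin\{0,1\}$ to every mark. Take $\tau_s=2$ except at the marks of cuts, which are alone in their columns. Define $\mathbf A'$ by (4) with $\tau_s$ in place of $t_s$, ordering the factors by columns from left to right. Then $C_{ij}^{-1}$ is the product of the $\tau_s$ in column $j$ at or above row $i$, so $\mathbf A'$ has card $S$.

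Suppose that the list has scalar $\lambda$ just before a cut whose mark carries $\tau$. By the proof of Proposition 2, the next join has $\lambda_1=\tau^{-1}\lambda$ and $\lambda_2=\lambda$, up to positive real factors. Its parameter is thus a positive multiple of $\lambda^{-1}\tau\lambda$. Since $\lambda$ depends only on earlier columns, we can choose the $\tau$ successively so that $\alpha$ and $\beta$ are positive multiples of the quaternion units $\mathbf i$ and $\mathbf j$ in every copy. Then (8) forces $x=z=0$, and $\operatorname{rank}\mathbf A'=n$.

Finally, let $I\times J$ be a tile with $|I|,|J|\ge2$. For a matrix in $\mathcal P_S^+$, the odds ratio of its four extreme corners is the product of the $t_s$ over the marks in $(\min I,\max I]\times(\min J,\max J]$. This ratio is $1$, so there are no such marks. For $\mathbf A'$ and each $j\in(\min J,\max J]$, the factor $C_{ij}$ is therefore constant for $\min I\le i\le\max I$. Hence $\mathbf A'$ also has rank 1 on the tile. The same holds trivially for a tile with one row or one column. A partition into $r$ tiles thus writes $\mathbf A'$ as a sum of $r$ matrices of rank 1, so $r\ge n$. ∎

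The proof shows that these cards are singular only because multiplication commutes. No argument that is valid over all division rings can detect their rank loss.

## 5 Connection between Rank Reduction and Identity Testing

*Symbolic determinant identity testing* (SDIT), also called Edmonds' problem, asks whether $\det\mathbf B(x)$ is the zero polynomial, for a square matrix $\mathbf B(x)$ as in Theorem 2. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. We use two known facts:

- Deciding whether an integer polynomial of degree at most 4 has a real zero is $\exists\mathbb R$-complete (see Schaefer et al., 2024).
- An arithmetic formula with integer constants can be converted in polynomial time into a matrix of integer affine forms whose determinant it computes (Valiant, 1979).

**Theorem 4.** *The following statements hold under polynomial-time many-one reductions, both for all square cards and for those with at most two marks in each row and column.*

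1. *Deciding whether every matrix in $\mathcal P_S$ is singular is equivalent to SDIT.*
2. *Deciding whether some matrix in $\mathcal P_S^+$ is singular is $\exists\mathbb R$-complete.*

*Proof.* (1) Given $\mathbf B$, take the card of Theorem 2. As $\mathbf A$ ranges over $\mathcal P_S^+$, the point $(t_{s_1},\dots,t_{s_d})$ ranges over $(1,\infty)^d$. A polynomial that vanishes on this set is zero, and $\rho(S)$ is attained in $\mathcal P_S^+$. Hence all of $\mathcal P_S$ is singular if and only if $\det\mathbf B\equiv0$.

Conversely, given a card, we linearize (4) by the bordering trick of Higman (1940). Suppose that entry $(i,j)$ is $tF$, where $t$ is a variable and $F$ is a non-constant monomial. Replace this entry by $0$. Add a new column with $-t$ in row $i$ and a new row with $F$ in column $j$. Put $1$ at their intersection and $0$ in their other positions. The Schur complement of this $1$ is the old matrix, so the determinant is unchanged. After at most $n^2|S|$ steps all entries are affine.

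(2) The problem lies in $\exists\mathbb R$, since it asks for $t_s>1$ and $x\ne0$ with $\mathbf Ax=0$, where $\mathbf A$ is given by (4). For hardness, let $F(u)$ be an integer polynomial of degree at most 4. Construct $\mathbf B$ with $\det\mathbf B(x,x')=F(x-x')$ and apply Theorem 2. Every real number is a difference of two numbers greater than $1$. Thus $\mathcal P_S^+$ contains a singular matrix if and only if $F$ has a real zero. ∎

Forced singularity can be tested in randomized polynomial time by substituting random values into (4). A complete combinatorial rule would be much stronger. Kabanets and Impagliazzo (2004) proved that if SDIT lies in NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size over $\mathbb Q$. By Theorem 4, the same conclusion follows from any extension of the bingo rule that gives every card forcing singularity a short, efficiently checkable certificate.

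Theorem 2 also controls *where* the rank drops. For example, $\mathbf B=\left(\begin{smallmatrix}x&2\\1&x\end{smallmatrix}\right)$ gives a card for which $\mathbf A\in\mathcal P_S^+$ is singular exactly when one specified local odds ratio equals $\sqrt2$. This set contains singular matrices, but none with rational entries.

## 6 Conclusion

We have replaced the bingo rule with an exact rank formula and determined how complicated the rank of a zero pattern can be. One mark per row leads to a counting problem. Two marks per row and column encode arbitrary symbolic matrices, and they can force a rank loss that no partition into rank-1 submatrices reveals. Such partitions also provide the non-negative factorizations of bingo models. Whether a matrix in $\mathcal P_S$ can have non-negative rank greater than $\rho(S)$ remains open.
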